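\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bft}{\boldsymbol{\theta}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\blr}{\texttt{BLUR}}

\title{BLUR in Two Half-Steps: A Multiplier-Free Proof of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unlearning in large language models (LLMs) can be posed as a bi-level problem, in which a retain loss is minimized over the minimizers of a forget loss. Reisizadeh et al.\ proposed the \blr{} algorithm for this problem and stated a non-convex convergence theorem for it. Their proof, like the analyses of related dynamic barrier methods, has to control a multiplier that may blow up as the forget gradient vanishes. We give a proof that uses no multiplier. We cut each iteration into a projected gradient step, which decreases the retain loss, and a forget step, whose effect on that loss is bounded by Lipschitz continuity alone. The argument takes a few lines and gives a sharper bound, valid for every step size and horizon. The first of the theorem's two inequalities is recovered verbatim. The second is false as printed: it omits a step-size condition and a constant factor, both of which occur in its original derivation. We prove it with both restored, and we show by two planar examples that neither can be left out. The convergence rates claimed for \blr{} are unaffected.
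\end{abstract}

\section{Introduction}
LLM unlearning seeks to remove the influence of selected data from a trained model while keeping the model useful. Reisizadeh et al.~\cite{blur} give priority to the first goal. Their algorithm, \blr{}, moves along the gradient of a \emph{forget} loss $f$ and adds the part of the gradient of a \emph{retain} loss $r$ that is orthogonal to it. Their main theorem~\cite[Theorem~3.2]{blur} bounds the time averages of $\|\nabla f\|^2$ and $\|u\|^2$, where $u$ is the update direction. This note gives a simpler proof of that guarantee.

\subsection{Challenges}
\noindent{\bf How to Control the \textit{Retain} Loss?}
The bound on $\nabla f$ is the usual one for gradient descent, so the work lies in the retain loss. In~\cite{blur}, the direction is written as $u=\nabla r+\xi\nabla f$, with the multiplier
\[
\xi=\gamma-\frac{\la\nabla f,\nabla r\ra}{\|\nabla f\|^2},
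\]
and $r$ is expanded along the whole step. This leaves an error term $\xi\la\nabla f,u\ra$. Since $\xi$ need not be bounded, a chain of estimates on products involving $\xi$ is used to control that term.

\medskip
\noindent{\bf Which Statement Should Be Proved?}
The derivation in~\cite[Appendix~B]{blur} differs from the printed theorem in two places. The last line of its one-step estimate for $r$ uses $\eta L_r\le1$, where $\eta$ is the step size and $L_r$ is the smoothness constant of $r$. This condition is not among the hypotheses. Also, the term $C\gamma\|\nabla f\|$ in that line loses its factor $C$ in the next display. A complete treatment has to decide whether the theorem survives these omissions.

\subsection{Our Contributions}
\noindent{\bf (1).} We estimate $r$ through the intermediate point that is reached by taking only the projected retain step. This removes the multiplier and all the estimates that involve it. The whole proof is in Appendix~\ref{ap:proof} and uses only textbook inequalities.

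\smallskip
\noindent{\bf (2).} The resulting bound (Theorem~\ref{thm}) holds under the original assumptions, for every step size and every horizon. It contains everything that the derivation in~\cite{blur} establishes, and it improves one coefficient.

\smallskip
\noindent{\bf (3).} We show that each of the two omissions makes the printed second inequality false (Section~\ref{sec:ex}). The restored factor $C$ has the correct order.

\subsection{Other Related Works}
\noindent\textbf{Non-Convex Simple Bi-level Optimization.}
Up to scaling, the \blr{} direction is the full-batch Bloop direction of Hsieh et al.~\cite{bloop}. They write it in the projection form used here, and they prove a rate for the lower-level loss only. The dynamic barrier method of Gong, Liu and Liu~\cite{gong} clips the multiplier at zero and was first analyzed in continuous time. Cao et al.~\cite{cao} treat it in discrete time by bounding the multiplier and solving an implicit inequality. For that update, they obtain faster rates under weaker assumptions than those in~\cite{blur}. The stochastic variants in~\cite{ahmadi,cortild} regularize the multiplier, and their analyses work with it as well. The closest earlier proofs that we know are those in~\cite{blur} and~\cite{cao}.

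\smallskip
\noindent\textbf{Tangential and Normal Steps.}
Dividing a step into parts tangential and normal to a constraint is a classical idea~\cite{rosen}, which also underlies landing methods~\cite{landing,odcgm}. Bounding the increase of the objective during a feasibility step by a multiple of the infeasibility is familiar from inexact restoration~\cite{ff}. We claim neither idea as new. Our contribution is to use them in place of the multiplier analysis of \blr{}.

\section{The Bi-level Problem and Its Stated Guarantee}
\subsection{Preliminaries}
Let $f,r:\R^d\to\R$. The goal is to minimize $r$ over $\arg\min f$. Denote by $p(\bft)$ the orthogonal projection of $\nabla r(\bft)$ onto the subspace $\nabla f(\bft)^\perp$. For parameters $\gamma,\eta>0$ and any starting point $\bft(0)$, the \blr{} iteration is
\begin{align}\label{eq:blur}
u(\bft)=\gamma\nabla f(\bft)+p(\bft),\qquad \bft(t+1)=\bft(t)-\eta\,u(\bft(t)).
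\end{align}
Where $\nabla f\neq0$, we have $p=\nabla r-\frac{\la\nabla f,\nabla r\ra}{\|\nabla f\|^2}\nabla f$, which gives the formula of~\cite{blur}. Where $\nabla f=0$, that formula is undefined and ours gives $p=\nabla r$, as suggested in~\cite{bloop}. Progress over $T$ steps is measured by
\[
G:=\frac1T\sum_{t=0}^{T-1}\|\nabla f(\bft(t))\|^2,\qquad
U:=\frac1T\sum_{t=0}^{T-1}\|u(\bft(t))\|^2 .
\]

\subsection{The Guarantee as Printed}
The hypotheses are those of~\cite[Assumption~3.1]{blur}.
\begin{assumption}[\textbf{Smoothness and Boundedness}]\label{asm}
The functions $f$ and $r$ are differentiable, and there are positive constants $L_f,L_r,C$ such that $\nabla f$ is $L_f$-Lipschitz, $\nabla r$ is $L_r$-Lipschitz, and $|f|,|r|,\|\nabla f\|,\|\nabla r\|\le C$ on $\R^d$.
\end{assumption}
We abbreviate
\[
C_1:=(2+\gamma)C,\qquad a:=\frac{2C}{\eta T},\qquad b:=\frac{L_f\eta C_1^2}{2}.
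\]
The horizon condition $T\ge 4C/(L_fC_1^2\eta^2)$ of~\cite{blur} is then $a\le b$, and the term $2\gamma C_1\sqrt{L_f\eta/\gamma}$ appearing there equals $2\sqrt{2\gamma b}$. In this notation, the two assertions of~\cite[Theorem~3.2]{blur} are
\begin{align}
G&\le\frac{a+b}{\gamma},\tag{S1}\label{eq:S1}\\
G+U&\le 2a+\Big(\frac1\gamma+2\gamma\Big)(a+b)+2\sqrt{2\gamma b}\qquad\text{whenever }a\le b.\tag{S2}\label{eq:S2}
\end{align}

\section{Two Half-Steps: Method and Analysis}
For the analysis only, we traverse one iteration of~\eqref{eq:blur} in two moves:
\[
\bft\ \xrightarrow{\ \text{retain}\ }\ \bft-\eta p(\bft)\ \xrightarrow{\ \text{forget}\ }\ \bft-\eta p(\bft)-\eta\gamma\nabla f(\bft).
\]
The first move follows a projection of $\nabla r(\bft)$, so it acts on $r$ like an ordinary gradient step. The second move has length $\eta\gamma\|\nabla f(\bft)\|$, and it raises $r$ by at most $C$ times that length, whatever its direction. These lengths are small on average by~\eqref{eq:S1}. We put the retain move first so that it starts at the point where $\nabla r$ was evaluated.

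\subsection{Convergence Analysis}
\begin{theorem}\label{thm}
Let Assumption~\ref{asm} hold. For all $\gamma,\eta>0$ and all $T\ge1$, the iterates~\eqref{eq:blur} satisfy~\eqref{eq:S1} and
\begin{align}\label{eq:main}
G+U\le 2a+\Big(\frac1\gamma+\gamma\Big)(a+b)+2C\sqrt{\gamma(a+b)}+C^2\max\{\eta L_r-1,0\}.
\end{align}
In particular, if $\eta L_r\le1$ and $a\le b$, then
\begin{align}\label{eq:fixed}
G+U\le 2a+\Big(\frac1\gamma+2\gamma\Big)(a+b)+2C\sqrt{2\gamma b}.
\end{align}
\end{theorem}
Appendix~\ref{ap:proof} contains the proof.

\begin{remark}[Strength]
Inequality~\eqref{eq:fixed} is~\eqref{eq:S2} with the step-size condition and the factor $C$ restored. It is exactly what the derivation in~\cite{blur} yields when both are carried along. It implies~\eqref{eq:S2} verbatim when $\eta L_r\le1$ and $C\le1$, which is the range where that derivation is valid as written. Section~\ref{sec:ex} shows that~\eqref{eq:S2} can fail when either restriction is removed.
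\end{remark}

\begin{remark}[Rates]\label{rm:rates}
The step size $\eta=\frac{2}{C_1}\sqrt{C/(L_fT)}$ chosen in~\cite{blur} gives $a=b=C_1\sqrt{L_fC/T}$, and it satisfies $\eta L_r\le1$ for large $T$. Hence $G=\mathcal O(T^{-1/2})$ and $U=\mathcal O(T^{-1/4})$, as claimed there.
\end{remark}

\begin{remark}[Comparison of the proofs]
The original proof rests on the five-part Lemma~A.1 of~\cite{blur}. Its parts (a) and (b) are immediate from the projection form~\eqref{eq:blur}. Its parts (c), (d) and (e) successively estimate $\xi\|\nabla f\|^2$, $\xi\la\nabla f,u\ra$ and $\la\nabla r,u\ra$, and none of these quantities occurs in our proof. We also need no analogue of the multiplier bound or the implicit inequality in~\cite[Lemmas~5.2--5.4]{cao}. The descent estimate for $f$, the telescoping and the use of Cauchy--Schwarz are standard, and they are shared with~\cite{blur}.
\end{remark}

\section{Counterexamples}\label{sec:ex}
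The examples in this section are not used in the proof of Theorem~\ref{thm}. Both have $\bft=(x,y)\in\R^2$, $\bft(0)=(0,0)$ and $\gamma=1$, so the right-hand side of~\eqref{eq:S2} is $5a+3b+2\sqrt{2b}$. In both, $\nabla f\neq0$ at every iterate considered, so our convention at critical points plays no role.

\begin{example}[\textbf{A step-size condition is needed}]
Take $f=\varepsilon\sin x$ and $r=\sin y$, with $\varepsilon=10^{-3}$ and $\eta=\pi$. Assumption~\ref{asm} holds with $C=1$, $L_f=\varepsilon$ and $L_r=1$. For $x\in(-\pi/2,0]$, we have $p=(0,\cos y)$, and the update is
\[
(x,y)\mapsto(x-\pi\varepsilon\cos x,\ y-\pi\cos y).
\]
On this interval $0<\cos x\le x+\pi/2$, so $x$ never leaves it. The coordinate $y$ alternates between $0$ and $-\pi$. Thus $\|p\|=1$ at every step, and $U\ge1$. However, $b=9\pi\varepsilon/2<0.015$. For every $T$ with $a\le b$, the right-hand side of~\eqref{eq:S2} is therefore at most $8b+2\sqrt{2b}<1/2$. Since $C=1$, restoring the factor $C$ alone does not repair the statement.
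\end{example}

\begin{example}[\textbf{The factor $C$ is needed}]\label{ex:C}
Fix an integer $n\ge2$. Define $F:\R\to\R$ by $F(0)=0$ and $F'(x)=\max\{0,\,1-n\operatorname{dist}(x,[-n,0])\}$, and take
\[
f=F(x),\qquad r=n\sin\Big(\frac{y}{\sqrt n}-x\Big),\qquad \eta=n^{-3},\qquad T=n^4 .
\]
We have $|f|\le n+1$, $\|\nabla f\|\le1$, $|r|\le n$ and $\|\nabla r\|\le\sqrt{n^2+n}$. Assumption~\ref{asm} holds with $C=2n$, $L_f=n$ and $L_r=n+1$. Thus $\eta L_r\le1$, $a=4$ and $b=18$.

On the segment $y=\sqrt n\,x$, $-n\le x\le0$, we compute
\[
\nabla f=(1,0),\qquad\nabla r=(-n,\sqrt n),\qquad u=(1,\sqrt n).
\]
By induction, $\bft(t)=-t\eta\,(1,\sqrt n)$ lies on this segment for $0\le t\le T$. Hence $G+U=n+2$, while the right-hand side of~\eqref{eq:S2} is $20+54+12=86$. The inequality fails for every $n\ge85$. Moreover, a factor $\kappa$ on its last term can repair it only if $74+12\kappa\ge n+2$, that is, $\kappa\ge C/24-6$.
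\end{example}

\begin{remark}
In Example~\ref{ex:C}, divide $f$ and $r$ by $n$ and multiply $\eta$ by $n$. The iterates do not change. The constants can now be taken as $C=2$, $L_f=1$ and $L_r=2$, while $\eta=T^{-1/2}$ and $U=(n+1)/n^2>T^{-1/4}$. So for step sizes of this order, the exponent $1/4$ in Remark~\ref{rm:rates} cannot be improved uniformly under Assumption~\ref{asm}.
\end{remark}

\section{Conclusion}
We proved the convergence guarantee of \blr{} by evaluating the retain loss at one intermediate point, which makes the multiplier unnecessary. The proof covers all step sizes and horizons and confirms the rates of~\cite{blur}. Two examples show that the step-size condition and the constant factor missing from the printed statement cannot be dropped.

\appendix

\section{Preliminaries}
We recall two textbook inequalities.
\begin{lemma}\label{lm}
Let $h:\R^d\to\R$ have an $L$-Lipschitz gradient with $\|\nabla h\|\le C$. For all $\bfx,\bfv\in\R^d$,
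\[
\text{\rm(a)}\ \ h(\bfx-\bfv)\le h(\bfx)+C\|\bfv\|,\qquad
\text{\rm(b)}\ \ h(\bfx-\bfv)\le h(\bfx)-\la\nabla h(\bfx),\bfv\ra+\frac L2\|\bfv\|^2 .
\]
\end{lemma}
\begin{proof}
We have $h(\bfx-\bfv)-h(\bfx)=\int_0^1\la\nabla h(\bfx-s\bfv),-\bfv\ra\,ds$. The integrand is at most $C\|\bfv\|$, and it is also at most $-\la\nabla h(\bfx),\bfv\ra+sL\|\bfv\|^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm}}\label{ap:proof}
Write $g_t=\nabla f(\bft(t))$, $p_t=p(\bft(t))$ and $P=\frac1T\sum_{t=0}^{T-1}\|p_t\|^2$. Since $p_t$ is the orthogonal projection of $\nabla r(\bft(t))$ onto $g_t^\perp$,
\[
\la g_t,p_t\ra=0,\qquad \la\nabla r(\bft(t)),p_t\ra=\|p_t\|^2,\qquad \|p_t\|\le C .
\]
In particular, $\|\gamma g_t+p_t\|\le C_1$. Apply Lemma~\ref{lm} to $f$ along the whole step, and to $r$ along the two half-steps:
\begin{align*}
f(\bft(t+1))&\stackrel{\rm(b)}{\le} f(\bft(t))-\eta\gamma\|g_t\|^2+\eta b,\\
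r(\bft(t+1))&\stackrel{\rm(a)}{\le} r(\bft(t)-\eta p_t)+\eta\gamma C\|g_t\|
\stackrel{\rm(b)}{\le} r(\bft(t))-\frac\eta2(2-\eta L_r)\|p_t\|^2+\eta\gamma C\|g_t\| .
\end{align*}
Sum over $0\le t<T$ and divide by $\eta T$. Each loss falls by at most $2C=\eta Ta$ in total, and $\frac1T\sum_t\|g_t\|\le\sqrt G$ by Cauchy--Schwarz. Therefore
\[
\gamma G\le a+b,\qquad (2-\eta L_r)P\le 2a+2\gamma C\sqrt G .
\]
The first inequality is~\eqref{eq:S1}. By Pythagoras, $U=\gamma^2G+P$, so the second gives
\[
G+U\le(1+\gamma^2)G+2a+2\gamma C\sqrt G+(\eta L_r-1)P .
\]
Inserting $G\le(a+b)/\gamma$ and $0\le P\le C^2$ proves~\eqref{eq:main}. If $\eta L_r\le1$ and $a\le b$, then the last term of~\eqref{eq:main} vanishes and $\sqrt{\gamma(a+b)}\le\sqrt{2\gamma b}$, so~\eqref{eq:fixed} follows. \qed

\end{document}
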